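# Multi-Play Bandits with Scarce Shareable Arm Capacities: Optimal Regret up to an Explicit Horizon-Free Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the instance-dependent regret of the multi-play multi-armed bandit with scarce shareable arm capacities (MP-MAB-SAC). A learner spreads at most $N$ plays over $K$ arms and pays $c$ per play. Arm $k$ has an unknown capacity $m_k$, an unknown per-unit mean $\mu_k$ and additive $\sigma$-sub-Gaussian noise. We give three results. 1) *Capacity estimation:* all capacities can be learned under the shared budget, with confidence $1-\delta$, at a regret that grows as $\sum_k(\sigma^2/\mu_k)\log\delta^{-1}$. 2) *Regret upper bound:* our algorithm `LocCert` has regret at most $C^*\log T+B$ for every known horizon $T$. Outside two boundary cases, which we also solve, $C^*=\sum_k2\sigma^2/\mu_k$. The term $B$ is explicit and does not depend on $T$. 3) *Regret lower bounds:* under Gaussian noise, any policy with such a guarantee has regret at least $C^*\log T-B'$ on every instance, with $B'$ explicit and free of $T$. An unknown horizon costs a further $(C^*+o(1))\log\log T$.

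## 1 Introduction

In the multi-play bandit of Anantharam et al. (1987), each arm accepts one play per round. Wang et al. (2022) let plays share an arm up to an unknown capacity, as queries share a server. Anonymous (n.d.) introduced the scarce version studied here. In it, $M:=\sum_km_k\le N$, each play costs $c$, and assigning $a$ plays to arm $k$ returns
$$Y_k=\mu_k\min\{a,m_k\}+\epsilon_k. \tag{1}$$
Theorems 4 and 5 of that paper bound the coefficient of $\log T$ in the regret:
$$\text{lower bound: }\sum_k\frac{2c\sigma^2}{\mu_k^2}, \tag{2}$$
$$\text{upper bound: }2304\Big(\sum_i\frac{\sigma^2m_i^2}{\mu_i^2}\Big)\sum_k(\mu_k-c)m_k+1152\,cN\sum_k\frac{\sigma^2m_k^2}{\mu_k^2}. \tag{3}$$
The upper bound is for their algorithm `PC-CapUL`. The two differ polynomially in $K$, the capacities and $\mu_k/c$. We show that the true coefficient is
$$C^*:=\sum_{k=1}^K\frac{2\sigma^2}{\mu_k^2}\Big((\mu_k-c)\mathbb 1\{m_k\ge2\}+c\,\mathbb 1\{M<N\}\Big), \tag{4}$$
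and we bound the rest of the regret at every horizon.

### 1.1 Main Results and Contributions

Put
$$H=\sum_k\frac{\sigma^2}{\mu_k},\qquad V=\sum_k\mu_km_k+cN,\qquad G=2N+\frac{\sigma}{\min_k\mu_k}.$$

**Regret upper bound.** Our main result, Theorem 2, gives for every instance and every known horizon
$$\mathrm{Reg}(T)\le C^*\log T+O\big(H\log G+KV\log\log G\big),$$
with a universal implied constant. For $K$ identical arms of capacity $m$, the coefficient $C^*$ is smaller than (3) by a factor of at least $576Km^3$.

**Regret lower bounds.** Theorem 1 shows that $C^*$ is optimal on every Gaussian instance. It also shows that a policy with the guarantee above cannot beat $C^*\log T$ on any such instance by more than a horizon-free amount. The bound (2) counts the cost of excluding larger capacities. It misses the cost of excluding smaller ones, which dominates when $c$ is small.

**Exploration under a shared budget.** The main obstacle is that an arm can be overloaded only with plays that other arms may need. Our estimator lends the unassigned plays to groups of arms at geometrically spaced scales. Since the unfilled capacities sum to at most the number of unassigned plays, most arms are saturated at a cheap scale.

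## 2 Related Work

**Shareable arms.** The closest work is Anonymous (n.d.). Li et al. (2025) treat the scarce setting with an algorithm of the same name and report bounds that match up to a constant. Our numerical comparisons refer to the former text. Estimating a capacity by dividing a saturated reward by a per-unit reward is due to Wang et al. (2022), and our update uses a confidence bound of the form given by Anonymous (n.d.). Allocating by lower confidence bounds appears in Lattimore et al. (2014).

**Structured bandits.** The constant (4) is the value of the program of Graves & Lai (1997) for this model. General algorithms approach that value within a factor $1+o(1)$ or $1+\delta$ under regularity assumptions (Combes et al., 2017; Degenne et al., 2020; Dong & Ma, 2023; Wagenmaker & Foster, 2023). First-order optimality under Gaussian noise is therefore to be expected. Their guarantees, however, exceed the optimal leading term by an amount that grows with $T$. Our excess is independent of $T$, is polynomial in $K$ although there are exponentially many actions, and needs only sub-Gaussian noise.

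Estimating first and verifying afterwards goes back to Chernoff (1959) and is also used by Dong & Ma (2023). Our verification is a plug-in form of the sequential test of Wald (1945). Our lower bounds start from the change-of-measure inequality in Kaufmann et al. (2016) and Garivier et al. (2019).

## 3 Model & Problem Formulation

**Notation.** Logarithms are natural, $|a|=\sum_ka_k$, and vector inequalities hold coordinatewise. Constants in $O(\cdot)$ are universal, except in Theorem 1(c) and its proof.

The learner knows $K$, $N$, $c>0$ and $\sigma>0$. We assume $N>K$, since $N=K$ forces every $m_k=1$. An instance $\theta=(m,\mu)$ has integers $m_k\ge1$ with $M=|m|\le N$, and means $\mu_k>c$.

In round $t$ the learner picks $a_t\in\{0,1,\dots\}^K$ with $|a_t|\le N$ and observes (1) for each played arm. The noises are independent across arms and rounds, and identically distributed over time for each arm. They satisfy $\mathbb E\exp(x\epsilon)\le\exp(x^2\sigma^2/2)$ for all real $x$. An instance is *Gaussian* if every noise is $\mathcal N(0,\sigma^2)$.

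Utility is reward minus cost. The optimal action is $m$, and the regret is
$$\mathrm{Reg}_\theta(T)=\mathbb E\sum_{t\le T}\sum_k\Big[(\mu_k-c)(m_k-a_{k,t})^++c\,(a_{k,t}-m_k)^+\Big]. \tag{5}$$
One round costs at most $V$.

A *candidate* is an integer vector $b\ge\mathbf 1$ with $|b|\le N$. Its set of *tests* $\mathcal T(b)$ contains $(k,-1)$ for each $k$ with $b_k\ge2$. If $|b|<N$, it also contains $(k,+1)$ for every $k$. For $e=(k,\zeta)$, let $I_e=\mu_k^2/(2\sigma^2)$. Let $\Delta_e=\mu_k-c$ if $\zeta=-1$, and $\Delta_e=c$ if $\zeta=+1$. Then
$$C^*=\sum_{e\in\mathcal T(m)}\Delta_e/I_e.$$

## 4 Estimating and Certifying Arm Capacities

### 4.1 Estimation under the Shared Budget

Algorithm 1 keeps lower bounds $l_k$ on the capacities, a set $A$ of active arms, and an upper bound $D$ on the reward missed by playing $l$. Unless stated otherwise, arm $k$ receives $l_k$ plays.

**Algorithm 1** `Locate`$(Q)$

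Set $l=\mathbf 1$, $A=[K]$ and $D=\infty$. In phase $j=0,1,\dots$, put $n=n_j=4^jK$ and $\varepsilon=\varepsilon_j=4\sigma\sqrt{(\log Q)/n}$, and do the following.

1. *Sweep.* Let $R=\min\{N-|l|,D/c\}$, and let $P$ be the least power of two with $P\ge|A|$. For $q=1,2,4,\dots,P$, split $A$ into $q$ groups of at most $P/q$ arms. For each group in turn, give each member $l_k+\lfloor Rq/P\rfloor$ plays for $\lceil n/q^2\rceil$ rounds, and record its average reward $\bar Y_{k,q}$. Set $\underline v_k=\max_q(\bar Y_{k,q}-q\varepsilon)$.
2. *Climb.* Repeat three times: play $l$ for $n$ rounds, obtain averages $\bar Y_k$, and for $k\in A$ set
$$l_k\leftarrow\max\big\{l_k,\ \lceil l_k\underline v_k/(\bar Y_k+\varepsilon)\rceil\big\}.$$
3. *Compare.* If $|l|=N$, return $l$. Otherwise play $l$ for $n$ rounds and obtain new averages $\bar Y_k$. Split $A$ into two halves whose sizes differ by at most one. For each half in turn, spend $n$ rounds giving its members $l_k+1$ plays and the other half $l_k-1$. Let $\bar Y_k^+$ be the average at load $l_k+1$.
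4. *Retire.* Set $D=\sum_{k\in A}(\underline v_k-\bar Y_k+11\varepsilon)$. Then remove from $A$ each $k$ with $\bar Y_k^++\varepsilon<(1+1/l_k)(\bar Y_k-\varepsilon)$. If $A$ is empty, return $l$.

Stop without output once $Q$ rounds are used, or if $|l|>N$, $D<0$, or a denominator in Step 2 is not positive.

Every action is feasible. Step 1 adds at most $R$ plays to $l$, and Step 3 adds at most one, only when $|l|<N$.

Below, $\kappa$ denotes a sufficiently large universal constant.

**Lemma 1.** *For every integer $Q\ge2N$ there is an event of probability at least $1-2Q^{-6}$ on which:*

*(a) `Locate`$(Q)$ returns $m$ or nothing;*

*(b) its regret is $O(H\log Q+KV)$;*

*(c) it returns $m$ if $Q\ge G^\kappa$.*

**Remark.** The capacities enter (b) only through $KV$, which does not grow with the confidence level. The implied constant is not sharp, so we will use Algorithm 1 only at confidence levels unrelated to $T$.

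### 4.2 Certification of a Candidate

Call $h$ a *threshold for horizon $T$* if it is nondecreasing and
$$0\le h(t)\le2\log t\quad(t\ge1),\qquad\sum_{t\le T}\exp(-h(t))\le3. \tag{6}$$
Put $t_s=\sum_{i\le s}(i^3+2K)$ and $h_s=h(t_{s-1}+1)$.

**Algorithm 2** `Certify`$(b)$

Each test $e\in\mathcal T(b)$ has a counter $n_e$ and a sum $\Sigma_e$, both initially zero. Block $s=1,2,\dots$ runs as follows.

1. Play $b$ for $s^3$ rounds. From the averages $\bar Y_k$ of these rounds, set $w_k=(\bar Y_k-\sigma/s)^+/b_k$.
2. Spend one round on each $e=(k,\zeta)\in[K]\times\{-1,+1\}$. If $e\in\mathcal T(b)$ and
$$w_k\big(n_e(b_k+\zeta/2)w_k-\Sigma_e\big)\le\sigma^2h_s, \tag{7}$$
then *probe*: play $b$ with $b_k$ replaced by $b_k+\zeta$, add the reward of arm $k$ to $\Sigma_e$, and increment $n_e$. Otherwise play $b$.
3. Raise an *alarm* if $n_e\ge s/2$ for some $e$.

The procedure never stops by itself. Let $\rho_b(Q)$ be the first block $s\ge Q$ with an alarm, or $\infty$ if there is none.

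**Lemma 2.** *Let $h$ satisfy (6), and let $Q\ge2N$ be an integer.*

*(a) The first $T$ rounds of `Certify`$(m)$ have expected regret at most $C^*h(T)+20H+10V$.*

*(b) If $Q\ge G^\kappa$, then $\mathbb P(\rho_m(Q)<\infty)\le1/Q$.*

*(c) For every candidate $b\ne m$, $\mathbb E\min\{T,t_{\rho_b(Q)}\}=O(Q^4)$.*

**Remark.** When $b=m$, Step 1 costs nothing. It estimates $\mu_k$ so accurately that the left side of (7), divided by $\sigma^2$, tracks the Gaussian log-likelihood ratio up to a bounded error.

## 5 Regret Lower Bounds and a Matching Algorithm

### 5.1 Regret Lower Bounds

Define
$$\Delta_\theta=\min\{c,\ \min_k\mu_k-c\},\qquad\Gamma_\theta=2N+\frac{\sigma+\max_k\mu_k}{\Delta_\theta}.$$
A policy may depend on $T$ unless it is called *anytime*.

**Theorem 1.** *Fix $K,N,c,\sigma$, and let $\theta$ range over the Gaussian instances.*

*(a) If $\mathrm{Reg}_\theta(T)=o(T^\alpha)$ for all $\theta$ and all $\alpha>0$, then for every $\theta$,*
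$$\liminf_{T\to\infty}\mathrm{Reg}_\theta(T)/\log T\ge C^*_\theta.$$

*(b) Fix $T$ and $\beta\ge1$. If $\mathrm{Reg}_\theta(T)\le C^*_\theta\log T+c\,\Gamma_\theta^\beta$ for all $\theta$, then for every $\theta$,*
$$\mathrm{Reg}_\theta(T)\ge C^*_\theta\log T-21\beta\,C^*_\theta\log\Gamma_\theta.$$

*(c) If an anytime policy has $\mathrm{Reg}_\theta(T)\le C^*_\theta\log T+O_\theta(\log\log T)$ for all $\theta$, then for every $\theta$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_\theta(T)-C^*_\theta\log T}{\log\log T}\ge C^*_\theta.$$

**Remark.** Part (a) is the Graves–Lai bound for this model. A single change of measure would lose a $\log\log T$ term in (b). We avoid the loss by following a chain of instances. Exploring too little on one instance forces errors on the next, where the policy must then explore even less.

### 5.2 Efficient Exploration Algorithm

**Algorithm 3** `LocCert`$(h)$

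For attempts $i=0,1,\dots$, put $Q_i=(2N)^{2^i}$ and do the following.

1. Run `Locate`$(Q_i)$ on fresh data. If it returns nothing, go to the next attempt.
2. If it returns $b$, start `Certify`$(b)$, or resume it if it was started earlier. Once block $\rho_b(Q_i)$ is complete, which may already be the case, pause it and go to the next attempt.

**Theorem 2 (main result).** *For every instance, every $T$, and every threshold $h$ for horizon $T$, `LocCert`$(h)$ satisfies*
$$\mathrm{Reg}(T)\le C^*h(T)+B,\qquad B=O\big(H\log G+KV\log\log G\big).$$
*In particular:*

*(a) The choice $h(t)=\min\{2\log t,\log T\}$ gives $\mathrm{Reg}(T)\le C^*\log T+B$.*

*(b) Let $g(u)=\log u+\log\log u+2\log\log\log u$. The choice $h(t)=\min\{2\log t,\,g(t+16)\}$ gives an anytime policy with $\mathrm{Reg}(T)\le C^*g(T+16)+B$ for all $T$.*

**Remark (tightness).** We have $G\le\Gamma_\theta$, and both $H$ and $KV$ are at most $c\,\Gamma_\theta^3$. The policy in (a) therefore meets the hypothesis of Theorem 1(b) with a universal $\beta$. On each Gaussian instance, its regret stays within a bounded distance of $C^*\log T$. Theorem 1(c) shows that the $\log\log T$ term in (b) has the optimal coefficient.

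**Remark (finite horizons).** If $M<N$ and all $m_k\ge2$, then $C^*=2H$. The bound in (a) is then at most $(1+\delta)C^*\log T+O(KV\log\log G)$ as soon as $T\ge G^{O(1/\delta)}$. For comparison, the additive term in the bound for `PC-CapUL` is at least $KV$.

**Remark (the case $M=N$).** The proof of (2) raises one capacity by one, which leaves the scarce class when $M=N$. For policies required to be consistent only on that class, (2) can fail there. Indeed, (4) is strictly smaller than (2) if $M=N$ and all $\mu_k<2c$.

## 6 Conclusion

We identified the optimal regret coefficient of MP-MAB-SAC on every instance and proved finite-time upper and lower bounds whose difference does not depend on the horizon. We have not optimized the universal constants, and we do not claim that the remainder $B$ is the smallest possible. Worst-case regret and empirical performance are outside the scope of this paper.

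## References

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 32(11), 1987.

Anonymous. Multi-play multi-armed bandits with scarce shareable arm capacities. Manuscript, n.d.

H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30(3), 1959.

R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

R. Degenne, H. Shao, and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 44(2), 2019.

T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35(3), 1997.

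E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

T. Lattimore, K. Crammer, and C. Szepesvári. Optimal resource allocation with semi-bandit feedback. *UAI*, 2014.

H. Li, H. Xie, and D. Lian. Multi-play multi-armed bandits with shareable arm capacities revisited: Settling scarce capacity. *ACML*, PMLR 304, 2025.

G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 41(2), 1970.

A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16(2), 1945.

X. Wang, H. Xie, and J. C. S. Lui. Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*, 2022.

## A Technical Proofs

### A.1 Capacity Estimation Proof

**Proof of Lemma 1.** Each average is taken over a stretch of rounds whose load and length $r$ are fixed when the stretch starts. Call the run *clean* if every average is within $4\sigma\sqrt{(\log Q)/r}$ of its mean. There is at most one average for each arm and starting round, and each fails with probability at most $2Q^{-8}$. The run is thus clean with probability at least $1-2KQ^{-7}\ge1-2Q^{-6}$. Assume from now on that it is.

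Write $v_k=\mu_km_k$, $d_k=m_k-l_k$ and $F=\sum_k\mu_kd_k$. Let $K_j$ be the size of $A$ at the start of phase $j$. We show by induction that each phase starts with
$$l\le m,\qquad d_k=0\ \text{ for }k\notin A,\qquad F\le D. \tag{8}$$
This holds in phase $0$.

*Sweep.* By (8), $M\le N$ and $\mu_k>c$, we have $\sum_kd_k\le R$. For $k\in A$, let $q_k\le P$ be the least power of two with $d_k\le Rq_k/P$. If $q_k>1$, then $q_k<2Pd_k/R$. Hence
$$\sum_{k\in A}q_k\le K_j+2P\le5K_j. \tag{9}$$
At scale $q_k$, arm $k$ receives at least $m_k$ plays. No load has mean reward above $v_k$, and the error at scale $q$ is at most $q\varepsilon$. Therefore
$$v_k-2q_k\varepsilon\le\underline v_k\le v_k. \tag{10}$$

*Climb.* Since $\bar Y_k+\varepsilon\ge l_k\mu_k>0$, each update preserves $l_k\le m_k$. We claim that after the three updates
$$d_k\le12q_k\varepsilon/\mu_k+(3\varepsilon/\mu_k)^{3/2}. \tag{11}$$
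Drop the index $k$ and put $\eta=q_k\varepsilon$. If $v<6\eta$, then $d\le m<6\eta/\mu$ and (11) holds.

Otherwise an update gives $l'\ge l(v-2\eta)/(l\mu+2\varepsilon)$. In terms of $\xi=m/l-1$, this reads
$$\xi'\le\frac{2\eta+2\varepsilon+2\varepsilon\xi}{v-2\eta}\le\frac{6\eta}{v}+\frac{3\varepsilon}{v}\,\xi.$$
Here $3\varepsilon/v\le1/2$, and initially $\xi\le m$. Three updates therefore give $\xi\le12\eta/v+(3\varepsilon/v)^3m$. Thus
$$d\le m\min\{1,\xi\}\le12\eta/\mu+\min\{m,\ (3\varepsilon/\mu)^3/m\}.$$
Bounding the last minimum by the geometric mean proves (11).

*Compare and retire.* From here on, $d_k$ and $F$ denote their values after the climb. If $|l|=N$, then $l=m$. Otherwise (9) and (10) show that the new $D$ satisfies
$$F\le D\le F+12\varepsilon K_j. \tag{12}$$
If $d_k\ge1$, then
$$\bar Y_k^++\varepsilon\ge(l_k+1)\mu_k\ge(1+1/l_k)(\bar Y_k-\varepsilon),$$
so arm $k$ stays active. This completes the induction and proves (a).

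If $d_k=0$, the left side of the retirement rule is at most $v_k+2\varepsilon$, and its right side is at least $v_k+\mu_k-4\varepsilon$. Such an arm retires whenever $\mu_k>6\varepsilon$. The set $A'$ of surviving arms therefore satisfies
$$\sum_{k\in A'}\mu_k\le F+6\varepsilon K_j. \tag{13}$$

*Progress in one phase.* Call an arm *weak* in phase $j$ if $\mu_k\le480\varepsilon_j$, and put
$$\Psi_j=\sum_{k\text{ weak}}\sqrt{480\varepsilon_j/\mu_k}.$$
This is at least the number of weak arms.

For an active arm that is not weak, the last term of (11) is below $1/2$. Since $d_k$ is an integer, $d_k\le24q_k\varepsilon_j/\mu_k<q_k/20$. Such an arm retires unless $q_k>20$, and by (9) at most $K_j/4$ arms have $q_k>20$. Using (11) for the weak arms and (9) once more, we get
$$K_{j+1}\le K_j/4+\Psi_j,\qquad F\le\varepsilon_j(120K_j+\Psi_j). \tag{14}$$

*Regret.* The sweep takes at most $2n_j+2P\le6n_j$ rounds, so phase $j$ takes at most $12n_j$. Phase $0$ costs at most $12KV$.

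In phase $j+1$, playing $l$ costs at most $F$ per round. A sweep adds at most $cR\le D$, and a comparison adds at most $\sum_{k\in A'}\mu_k$. By (12)–(14), each round costs $O(\varepsilon_j(K_j+\Psi_j))$. The whole phase thus costs
$$O\big(\sigma^2\log Q\cdot(K_j+\Psi_j)/\varepsilon_j\big).$$
Because $\varepsilon_j$ halves in each phase,
$$\sum_j\frac{\Psi_j}{\varepsilon_j}\le\sum_k\ \sum_{j:\,\varepsilon_j\ge\mu_k/480}\sqrt{\frac{480}{\mu_k\varepsilon_j}}=O\Big(\sum_k\frac1{\mu_k}\Big).$$
By (14), $K_{j+1}/\varepsilon_{j+1}\le K_j/(2\varepsilon_j)+2\Psi_j/\varepsilon_j$. Summing gives
$$\sum_jK_j/\varepsilon_j\le2K/\varepsilon_0+4\sum_j\Psi_j/\varepsilon_j.$$
Finally, $\sigma^2K^2\le HV$ by Cauchy–Schwarz, so
$$\sigma^2(\log Q)K/\varepsilon_0\le\sigma K^{3/2}\sqrt{\log Q}\le H\log Q+KV.$$
Together these prove (b).

*Duration.* Let $j_1$ be the first index with $480\varepsilon_{j_1}<\min_k\mu_k$. Then $n_{j_1}=O(K+G^2\log Q)$. From $j_1$ on, $\Psi_j=0$, so $K_j$ shrinks by a factor of at least four per phase while $n_j$ grows by four. Every phase that starts therefore has $n_j\le Kn_{j_1}$. The total duration is $O(G^3\log Q)$, which is below $Q$ when $Q\ge G^\kappa$. This proves (c). ∎

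### A.2 Certification Proof

**Proof of Lemma 2.** Fix $b$ and $e=(k,\zeta)\in\mathcal T(b)$, and put $\nu=\mu_k\min\{b_k,m_k\}/b_k>0$. Draw in advance the i.i.d. rewards $Y^{(1)},Y^{(2)},\dots$ that successive probes of $e$ would see. Define the random walk
$$S_n=\sum_{i\le n}\big((b_k+\zeta/2)\nu-Y^{(i)}\big).$$
Call block $s$ *good* for $e$ if
$$|\bar Y_k-b_k\nu|\le\sigma/s\qquad\text{and}\qquad\max_{n\le s}(S_n-\mathbb ES_n)\le\sigma s.$$
By the sub-Gaussian tail and maximal inequalities, block $s$ is bad with probability at most $3\exp(-s/2)$. So the expected number of bad blocks is below $5$. The probability that some block with index at least $s/2$ is bad is at most $8\exp(-s/4)$.

Consider a good block $s$. Let $n=n_e<s$ be the current counter, and let $Z$ be the bracket in (7). Then $0\le\nu-w_k\le2\sigma/(sb_k)$. Since $S_n-Z=n(b_k+\zeta/2)(\nu-w_k)$, we obtain
$$S_n-3\sigma\le Z\le S_n. \tag{15}$$

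*Part (a).* Let $b=m$ and write $\mu=\mu_k=\nu$. For either sign of $\zeta$, the walk has drift $\mu/2$. In a good block, $S_n\le s(\mu/2+\sigma)$. If also $S_n>3\sigma$, then
$$w_kZ\ge(\mu-2\sigma/s)(S_n-3\sigma)\ge\mu S_n-4\sigma\mu-2\sigma^2.$$
A probe in a good block therefore requires
$$S_n\le z(h_s),\qquad\text{where }z(x):=\sigma^2(x+2)/\mu+4\sigma. \tag{16}$$
Put $z=z(h(T))$. Distinct probes have distinct counters. So the number of probes of $e$ in the first $T$ rounds is at most $\#\{n\ge0:S_n\le z\}$ plus the number of bad blocks.

Let $\tau=\min\{n:S_n>z\}$. For a walk with i.i.d. increments $X$ of positive mean and any $z\ge0$, Lorden (1970) proves $\mathbb E[S_\tau-z]\le\mathbb E[(X^+)^2]/\mathbb EX$. With Wald's identity and $\mathbb EX^2\le\mu^2/4+\sigma^2$, this gives
$$\mathbb E\tau\le2z/\mu+1+4\sigma^2/\mu^2.$$
By the strong Markov property, the expected number of $n>\tau$ with $S_n\le z$ is at most
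$$\sum_{n\ge1}\mathbb P(S_n<0)\le\sum_{n\ge1}\exp\big(-n\mu^2/(8\sigma^2)\big)\le8\sigma^2/\mu^2.$$
Using $8\sigma/\mu\le4+4\sigma^2/\mu^2$, the expected number of probes is at most
$$h(T)/I_e+20\sigma^2/\mu^2+10.$$
Each probe costs $\Delta_e$, and all other rounds cost nothing. The values $\Delta_e$ of the tests of arm $k$ sum to at most $\mu_k$. Summing over $e$ proves (a).

*Part (b).* Let $b=m$ and $s\ge Q\ge G^\kappa$, and put $n=\lceil s/2\rceil-1\ge s/4$. If $e$ raises an alarm in block $s$, then it was probed with counter $n$ in some block with index in $[s/2,s]$. By (16), either that block is bad or $S_n\le z(h_s)$.

Since $t_{s-1}+1\le s^5$, we have $h_s\le10\log s$. For large $\kappa$ it follows that
$$z(h_s)/\mu\le G^2(10\log s+2)+4G\le n/4.$$
Also $\mathbb P(S_n\le n\mu/4)\le\exp(-n\mu^2/(32\sigma^2))$. Hence, again for large $\kappa$,
$$\mathbb P(\rho_m(Q)<\infty)\le2K\sum_{s\ge Q}\Big[8\exp(-s/4)+\exp\big(-s/(128G^2)\big)\Big]\le1/Q.$$

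*Part (c).* Let $b\ne m$. If $b_k>m_k$ for some $k$, take $e=(k,-1)$. Otherwise $|b|<M\le N$ and $b_k<m_k$ for some $k$, and we take $e=(k,+1)$. In both cases $e\in\mathcal T(b)$, and the walk has drift $-\nu/2$. Thus $\exp(\nu S_n/\sigma^2)$ is a nonnegative supermartingale, and Ville's inequality gives
$$\mathbb P\Big(\sup_n\nu S_n>\sigma^2x\Big)\le\exp(-x).$$

Suppose $\rho_b(Q)>s\ge Q$, and let $u=\lceil s/2\rceil\ge2$. Then $n_e<s/2$ after block $s$, so $e$ was not probed in one of the blocks $u,\dots,s$. If that block is good, then (15) and $0\le w_k\le\nu$ give $\nu S_n\ge w_kZ>\sigma^2h_u$. Therefore
$$\mathbb P(\rho_b(Q)>s)\le8\exp(-s/4)+\exp(-h_u),$$
and
$$\mathbb E\min\{T,t_{\rho_b(Q)}\}\le t_Q+\sum_{s\ge Q:\ t_s<T}(t_{s+1}-t_s)\big[8\exp(-s/4)+\exp(-h_{\lceil s/2\rceil})\big].$$
Here $t_Q=O(Q^4)$, and the first term in the bracket contributes $O(K)$.

For the second term, note that $s+1\le5(u-1)$. So block $s+1$ is at most $125$ times as long as block $u-1$. Every round $t$ of block $u-1$ has $t\le T$ and $h(t)\le h_u$. Each $u$ arises from at most two values of $s$. The second term thus contributes at most $250\sum_{t\le T}\exp(-h(t))\le750$. ∎

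### A.3 Regret Lower Bound Proof

For $e=(k,\zeta)\in\mathcal T(m)$, define an instance $\theta^e$ by changing arm $k$ alone:
$$(m_k,\mu_k)\mapsto\begin{cases}(m_k+1,\ \mu_k),&\zeta=+1,\\ \big(m_k-1,\ \mu_km_k/(m_k-1)\big),&\zeta=-1.\end{cases}$$
This is a valid instance. No mean decreases, and no mean more than doubles. Let $X_e(t)$ count the rounds $i\le t$ with $\zeta(a_{k,i}-m_k)>0$. We use two facts, both immediate from (1) and the definitions.

- **(F1)** The mean rewards under $\theta$ and $\theta^e$ differ only on arm $k$, only in rounds counted by $X_e$, and by at most $\mu_k$.
- **(F2)** The pair $(k,-\zeta)$ is a test of $\theta^e$, and its count for that instance is $t-X_e(t)$.

For $t\ge2$, put $\lambda_t=\lceil32(\sigma/c)^2\log^2t\rceil$ and
$$p_\theta(t)=\max_{e\in\mathcal T(m)}\mathbb P_{\theta^e}\big(X_e(t)<\lambda_t\big),\qquad W_\theta(t)=\sum_{e\in\mathcal T(m)}\mathbb E_\theta\big(X_e(t)-\lambda_t\big)^+.$$
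The set $\mathcal T(m)$ is nonempty because $N>K$.

**Lemma 3.** *For every policy, every Gaussian $\theta$ and every $t\ge2$,*
$$\mathrm{Reg}_\theta(t)\ge C^*_\theta\Big(\log\frac1{p_\theta(t)+t^{-2}}-1\Big)+\Delta_\theta W_\theta(t).$$

**Proof.** Let $y\le2\log t$ be the logarithm in the statement, and let $x_e=\mathbb E_\theta\min\{X_e(t),\lambda_t\}$. By (5),
$$\mathrm{Reg}_\theta(t)\ge\sum_e\Delta_ex_e+\Delta_\theta W_\theta(t).$$
It suffices to show $I_ex_e\ge y-1$. We may assume $I_ex_e<y$.

Stop the interaction at round $t$, or earlier if $X_e$ reaches $\lambda_t$. By (F1) and the chain rule, the Kullback–Leibler divergence between the stopped histories under $\theta$ and $\theta^e$ is at most $I_ex_e$. The event $\{X_e(t)<\lambda_t\}$ is determined by the stopped history. Its probability is at least $1-x_e/\lambda_t$ under $\theta$, and at most $\exp(-y)$ under $\theta^e$.

The binary divergence satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. By data processing,
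$$I_ex_e\ge\Big(1-\frac{x_e}{\lambda_t}\Big)y-\log2\ge y-\frac{y^2}{I_e\lambda_t}-\log2\ge y-1.$$
The last step uses $I_e\lambda_t\ge16\log^2t$. ∎

**Proof of Theorem 1.** *Part (a).* By (F2) and Markov's inequality, for large $T$,
$$p_\theta(T)\le\frac{\max_e\mathrm{Reg}_{\theta^e}(T)}{\Delta_\theta(T-\lambda_T)}. \tag{17}$$
This is $o(T^{\alpha-1})$ for every $\alpha>0$, and Lemma 3 gives the claim.

*Part (b).* Write $\Gamma=\Gamma_\theta\ge4$ and $\Delta=\Delta_\theta$. The claim is trivial unless $T>\Gamma^{21}$. In that case
$$4\lambda_T\le132\,\Gamma^2\log^2T\le\Gamma^7\sqrt T\le T.$$
Set $\theta_0=\theta$. Given $\theta_j$, let $\theta_{j+1}=\theta_j^e$ for a test $e$ attaining $p_{\theta_j}(T)$. Put $u_j=1+Tp_{\theta_j}(T)\in[1,1+T]$. For $j\ge1$ we have
$$\Delta_{\theta_j}\ge\Delta,\qquad\Gamma_{\theta_j}\le2^j\Gamma\le\Gamma^{2j},\qquad C^*_{\theta_j}\le2K\sigma^2/\Delta\le\Delta\Gamma^3.$$
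For every $j\ge0$, Lemma 3 gives
$$\mathrm{Reg}_{\theta_j}(T)\ge C^*_{\theta_j}(\log T-\log u_j-1)+\Delta W_{\theta_j}(T). \tag{18}$$
For $j\ge1$, (F2) gives
$$W_{\theta_j}(T)\ge(T-2\lambda_T)\,p_{\theta_{j-1}}(T)\ge(u_{j-1}-1)/2.$$
Compare (18) with the hypothesis at $\theta_j$. Using $c\le\Delta\Gamma$ and $1+\log u\le2\sqrt u$, we obtain
$$u_{j-1}\le1+2\Gamma^{3j\beta}+2\Gamma^3(1+\log u_j)\le\Gamma^{5j\beta}\sqrt{u_j}.$$
Take logarithms and iterate. Since the $u_j$ are bounded,
$$\log u_0\le5\beta\log\Gamma\sum_{j\ge1}j\,2^{1-j}=20\beta\log\Gamma.$$
Inequality (18) at $j=0$ now proves (b).

*Part (c).* By (17), $p_\theta(T)=O((\log T)/T)$. Lemma 3 and the hypothesis then give $W_\theta(T)=O(\log\log T)$ for every $\theta$.

Fix $\theta$ and $e$, and let $X'(t)=t-X_e(t)$, which is nondecreasing. Since the policy is anytime, all horizons refer to the same process. For $2\lambda_T\le t\le T$, the event $X_e(t)<\lambda_t$ implies $X'(T)-\lambda_T>t-2\lambda_T$. Summing tail probabilities and using (F2),
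$$\sum_{t=2\lambda_T}^T\mathbb P_{\theta^e}\big(X_e(t)<\lambda_t\big)\le\mathbb E_{\theta^e}\big(X'(T)-\lambda_T\big)^+\le W_{\theta^e}(T).$$
Summing over $e$ yields $\sum_{\sqrt T\le t\le T}p_\theta(t)=O(\log\log T)$. The sum of $1/t$ over this range is asymptotic to $\frac12\log T$. So for each large $T$, some $t\in[\sqrt T,T]$ satisfies
$$p_\theta(t)=O\Big(\frac{\log\log t}{t\log t}\Big).$$
At this $t$, Lemma 3 gives
$$\mathrm{Reg}_\theta(t)\ge C^*_\theta(\log t+\log\log t-\log\log\log t)-O(1),$$
which proves (c). ∎

### A.4 Regret Upper Bound Proof

**Proof of Theorem 2.** Give each call `Locate`$(Q_i)$ and each process `Certify`$(b)$ its own independent noise sequence. The noise is i.i.d. over time, so this does not change the law of the run. All these procedures are now defined whether or not they are executed.

The block $\rho_b(Q)$ is nondecreasing in $Q$. So attempt $i$ never finds `Certify`$(b)$ paused beyond block $\rho_b(Q_i)$. We split the first $T$ rounds into three classes.

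*Rounds of `Certify`$(m)$.* This process is resumed and never restarted, so these rounds form an initial segment of a single run. By Lemma 2(a), they cost at most $C^*h(T)+20H+10V$ in expectation.

*Unclean calls and wrong candidates.* Call $i$ is unclean with probability at most $2Q_i^{-6}$, and it lasts at most $Q_i$ rounds. Only an unclean call can return $b\ne m$. The rest of that attempt then takes at most $\min\{T,t_{\rho_b(Q_i)}\}$ rounds, and for each $b$ this variable is independent of the call. By Lemma 2(c), the expected cost of all these rounds is at most
$$V\sum_i2Q_i^{-6}\cdot O(Q_i^4)=O(V).$$

*Clean calls.* By Lemma 1(b), a clean call $i$ costs $O(H\log Q_i+KV)$. Let $i_*$ be the first index with $Q_{i_*}\ge G^\kappa$. Then $\sum_{i\le i_*}\log Q_i=O(\log G)$ and $i_*+1=O(\log\log G)$. So the clean calls up to $i_*$ cost $O(H\log G+KV\log\log G)$.

For $i\ge i_*$, Lemma 1(c) shows that attempt $i+1$ starts only if call $i$ is unclean or $\rho_m(Q_i)<\infty$. By Lemma 2(b), this has probability at most $2/Q_i$. The later clean calls therefore have expected cost at most
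$$\sum_{i\ge i_*}\frac2{Q_i}\cdot O(H\log Q_{i+1}+KV)=O(H+KV).$$

Adding the three classes gives $\mathrm{Reg}(T)\le C^*h(T)+B$.

It remains to check (6) for the two choices of $h$. Both are nondecreasing and lie in $[0,2\log t]$. In (a), the sum in (6) is at most $\pi^2/6+1<3$. In (b), for every $T$ it is at most
$$\frac{\pi^2}6+\int_{16}^\infty\frac{du}{u\log u\,(\log\log u)^2}=\frac{\pi^2}6+\frac1{\log\log16}<3.\qquad∎$$
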